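# A simple proof of the initialization bounds for r-local and k-sparse unlabeled sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Abbasi, Tasissa and Aeron gave three bounds on the initialization error of alternating minimization for noiseless unlabeled sensing. We derive all three from one elementary tail estimate, which is proved in full. For a Gaussian measurement matrix and a fixed nonzero signal, we obtain their k-sparse and r-local bounds with better or explicit constants and no condition on the number of views. For independent sub-Gaussian signal columns and a collapsed matrix of full row rank, we obtain a stronger form of their remaining bound, after a necessary correction to its dependence on the sub-Gaussian parameter.

**Index Terms**—unlabeled sensing, shuffled regression, initialization, Gaussian quadratic forms

## I. INTRODUCTION

Least squares regression presumes that each response is paired with the correct row of the design matrix. Unlabeled sensing drops this presumption. In the noiseless model, one observes $\mathbf B\in\mathbb R^{n\times d}$ and

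$$\mathbf Y=\mathbf P^*\mathbf B\mathbf X^*, \tag{1}$$

where the permutation matrix $\mathbf P^*$ and the signal $\mathbf X^*\in\mathbb R^{d\times m}$ are unknown. The $m$ columns are called views. The permutation is *k-sparse* if it moves exactly $k$ indices. It is *r-local* if it is block diagonal with $s=n/r$ blocks of size $r$.

Uniqueness of the solution is studied in [3], and statistical limits are studied in [4], [5]. Abbasi, Tasissa and Aeron [1] run alternating minimization from a starting point adapted to the permutation model. Their main result bounds the error of that starting point, and has three parts: Theorems 1 and 2 for the r-local model, and Theorem 3 for the k-sparse model. The proofs use five lemmas and five quoted concentration results. All comparisons below are with [1]; the text of the authors' later article [2] was not available to us.

### A. Contributions

We prove the three parts from a single short lemma in Section III, keeping the theorem numbers of [1]. No concentration result is assumed. Two observations remove most of the work.

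1. **The dependence created by the permutation need not be examined.** The proof in [1] separates the fixed indices, splits the moved indices into three classes, and combines seven chi-square tail events. After symmetrizing $\mathbf P^*$, all that matters is that its trace is $n-k$ and its norm is at most one.
2. **The views can be averaged.** A normalized squared Frobenius error is a convex combination of single-view errors. A bound on the moment generating function therefore passes to it without loss, whatever the dependence between views. No union bound is needed.

Section IV checks that Theorems 1 and 3 of [1] follow at full strength. Theorem 2 of [1] is false as printed for a general sub-Gaussian parameter $K$ (see the Appendix). We recover it as printed for $K=1$, and in correctly scaled form for every $K>0$, under the rank assumption that its original proof also uses.

### B. Earlier techniques

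The ingredients are classical, and the contribution is the shorter route through them. The Chernoff calculation in Lemma 1 is that of Laurent and Massart [6]. Bechar [7] gives it for signed coefficients and symmetrized matrices. The special case needed here takes only a geometric series.

The three-class partition also appears in [4], [8]. Lufkin, Wu and Xu [5] instead compute a related moment generating function exactly, from the eigenvalues of each cycle of the permutation. Our argument is also spectral, but needs no cycle decomposition.

The auxiliary Gaussian in the proof of Theorem 2 is the device used by Hsu, Kakade and Zhang [9]; see also [10, Sec. 4]. Comparing spherical and Gaussian vectors by Jensen's inequality, and averaging moment generating functions by convexity, are folklore. The deterministic steps (2) and (12) come from [1] and are rederived here.

### C. Notation and definitions

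A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. The trace inner product is $\langle\cdot,\cdot\rangle$, the pseudoinverse is $\dagger$, and $\sigma_{\min}(\mathbf B)=\min_{\|\mathbf v\|_2=1}\|\mathbf B\mathbf v\|_2$.

For a fixed $\mathbf X^*\neq\mathbf 0$, write its columns as $\mathbf x_i^*=\|\mathbf x_i^*\|_2\,\mathbf u_i$ with unit vectors $\mathbf u_i$. The weights $w_i=\|\mathbf x_i^*\|_2^2/\|\mathbf X^*\|_F^2$ are nonnegative and sum to one.

## II. ALGORITHM

The algorithm of [1] minimizes $\|\mathbf Y-\mathbf P\mathbf B\mathbf X\|_F^2$ over $\mathbf P$ and $\mathbf X$ in turn. Only its starting point enters the theorems.

### A. Initialization for the r-local model

Let $\mathbf C\in\{0,1\}^{s\times n}$ add up the rows within each block, and let $\widetilde{\mathbf B}=\mathbf C\mathbf B$ be the *collapsed matrix*. Since $\mathbf C\mathbf P^*=\mathbf C$, we have $\mathbf C\mathbf Y=\widetilde{\mathbf B}\mathbf X^*$. The initialization is $\widehat{\mathbf X}=\widetilde{\mathbf B}^\dagger\mathbf C\mathbf Y$, with columns $\hat{\mathbf x}_i$. Hence

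$$\mathbf X^*-\widehat{\mathbf X}=\mathbf Q\mathbf X^*, \tag{2}$$

where $\mathbf Q=\mathbf I-\widetilde{\mathbf B}^\dagger\widetilde{\mathbf B}$ is the orthogonal projection onto $\ker\widetilde{\mathbf B}$. As in [1], we consider the under-determined case $s<d$. Put $q=d-s$.

### B. Initialization for the k-sparse model

Here the first guess for the permutation is the identity. The resulting estimate and objective value are

$$\widehat{\mathbf X}^{(1)}=\mathbf B^\dagger\mathbf Y,\qquad F^{(1)}=\|\mathbf Y-\mathbf B\widehat{\mathbf X}^{(1)}\|_F^2. \tag{3}$$

The unshuffled measurements are denoted by $\mathbf Y^*=\mathbf B\mathbf X^*$.

## III. INITIALIZATION ANALYSIS

**Lemma 1.** *Let $Z=\sum_{j=1}^N a_jg_j^2$, where $\mathbf g$ is Gaussian and $|a_j|\le1$, and let $\mu=\sum_j a_j$. Let $T$ be a convex combination, with fixed weights, of possibly dependent random variables $T_i$ such that $\mathbb E e^{\lambda T_i}\le\mathbb E e^{\lambda Z}$ for $0<\lambda<1/2$. For $t\ge0$,*

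$$\Pr\big[T\ge\mu+2\sqrt{Nt}+2t\big]\le e^{-t}. \tag{4}$$

*In particular, if every $a_j=1$, then for $v\ge0$,*

$$\Pr\big[T\ge(\sqrt N+v)^2\big]\le e^{-v^2/2}. \tag{5}$$

*Proof of Lemma 1.* Convexity of the exponential and the Gaussian integral give

$$\mathbb E e^{\lambda T}\le\mathbb E e^{\lambda Z}=\prod_{j=1}^N(1-2\lambda a_j)^{-1/2}. \tag{6}$$

The logarithm of the $j$th factor is

$$\lambda a_j+\sum_{p\ge2}\frac{(2\lambda a_j)^p}{2p}\le\lambda a_j+\frac14\sum_{p\ge2}(2\lambda)^p=\lambda a_j+\frac{\lambda^2}{1-2\lambda}. \tag{7}$$

We may assume $t>0$. Choose $1/\lambda=2+\sqrt{N/t}$, so that (6) and (7) give $\mathbb E e^{\lambda T}\le e^{\lambda(\mu+\sqrt{Nt})}$. By Markov's inequality, the probability in (4) is at most $e^{-\lambda(\sqrt{Nt}+2t)}=e^{-t}$.

For (5), take $t=v^2/2$ and note that $N+\sqrt{2N}\,v+v^2\le(\sqrt N+v)^2$. ∎

### A. r-local model

**Theorem 1.** *Let $\mathbf X^*\ne\mathbf 0$ be fixed, let $\mathbf B$ be Gaussian, and let $\widehat{\mathbf X}$ be as in Section II-A. For every $m\ge1$ and $t\ge0$,*

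$$\Pr\left[\frac{\|\mathbf X^*-\widehat{\mathbf X}\|_F}{\|\mathbf X^*\|_F}\ge(1+t)\sqrt{\frac{d-s}{d}}\right]\le e^{-t^2(d-s)/2}. \tag{8}$$

*Proof of Theorem 1.* The matrix $\widetilde{\mathbf B}/\sqrt r$ is Gaussian. Thus $\mathbf Q$ has rank $q$ almost surely, and by rotation invariance $\|\mathbf Q\mathbf u\|_2$ has the same law for all unit vectors $\mathbf u$.

Take a Gaussian $\mathbf g\in\mathbb R^d$ independent of $\mathbf B$. Its direction $\boldsymbol\theta$ is independent of its length, and $\mathbb E\|\mathbf g\|_2^2=d$. Therefore $T_i=d\|\mathbf Q\mathbf u_i\|_2^2$ has the law of

$$d\|\mathbf Q\boldsymbol\theta\|_2^2=\mathbb E\big[\|\mathbf Q\mathbf g\|_2^2\,\big|\,\mathbf Q,\boldsymbol\theta\big].$$

Jensen's inequality gives $\mathbb E e^{\lambda T_i}\le\mathbb E e^{\lambda Z}$ for $Z=\|\mathbf Q\mathbf g\|_2^2\sim\chi_q^2$. By (2), $T=\sum_iw_iT_i$ is $d$ times the squared relative error. Apply (5) with $N=q$ and $v=t\sqrt q$. ∎

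**Theorem 2.** *Let $\mathbf B$ be fixed with $\operatorname{rank}\widetilde{\mathbf B}=s<d$, and let $\widehat{\mathbf X}$ be as in Section II-A. Suppose that the columns of $\mathbf X^*$ are independent and, for some $K>0$,*

$$\mathbb E\exp(\boldsymbol\alpha^{\mathsf T}\mathbf x_i^*)\le\exp(K^2\|\boldsymbol\alpha\|_2^2/2)\quad\text{for all }\boldsymbol\alpha\in\mathbb R^d\text{ and all }i. \tag{9}$$

*For $t\ge0$,*

$$\Pr\left[\sum_{i=1}^m\|\mathbf x_i^*-\hat{\mathbf x}_i\|_2\ge mK\sqrt{d-s}+t\right]\le\exp\left(-\frac{t^2}{2mK^2}\right). \tag{10}$$

*Proof of Theorem 2.* Let $T=\|\mathbf Q\mathbf X^*\|_F^2/K^2$, and take a Gaussian $\mathbf G\in\mathbb R^{d\times m}$ independent of $\mathbf X^*$. For $0<\lambda<1/2$,

$$\mathbb E e^{\lambda T}=\mathbb E\exp\Big(\tfrac{\sqrt{2\lambda}}{K}\langle\mathbf Q\mathbf G,\mathbf X^*\rangle\Big)\le\mathbb E e^{\lambda\|\mathbf Q\mathbf G\|_F^2}.$$

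The equality integrates over $\mathbf G$ first. The inequality integrates over $\mathbf X^*$ first, using independence and (9). Since $\|\mathbf Q\mathbf G\|_F^2\sim\chi^2_{mq}$, the bound (5) holds for $T$ with $N=mq$.

By (2) and Cauchy–Schwarz, the sum in (10) is at most $K\sqrt{mT}$. Take $v=t/(K\sqrt m)$ in (5). ∎

### B. k-sparse model

**Theorem 3.** *Let $\mathbf P^*$ be a fixed k-sparse permutation, let $\mathbf X^*\ne\mathbf 0$ be fixed, and let $\mathbf B$ be Gaussian. Let $\widehat{\mathbf X}^{(1)}$ and $F^{(1)}$ be as in (3). For every $m\ge1$ and $t\ge0$,*

$$\Pr\Big[\sigma_{\min}^2(\mathbf B)\|\mathbf X^*-\widehat{\mathbf X}^{(1)}\|_F^2\ge2\|\mathbf Y^*\|_F^2-2\|\mathbf X^*\|_F^2\big(n-k-2\sqrt{nt}-2t\big)-F^{(1)}\Big]\le e^{-t}. \tag{11}$$

*Proof of Theorem 3.* Put $\mathbf A=-(\mathbf P^*+\mathbf P^{*\mathsf T})/2$, $T_i=(\mathbf B\mathbf u_i)^{\mathsf T}\mathbf A(\mathbf B\mathbf u_i)$ and $T=\sum_iw_iT_i$. The columns of the residual $\mathbf Y-\mathbf B\widehat{\mathbf X}^{(1)}$ are orthogonal to the range of $\mathbf B$, so

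$$\begin{aligned}
\sigma_{\min}^2(\mathbf B)\|\mathbf X^*-\widehat{\mathbf X}^{(1)}\|_F^2+F^{(1)}
&\le\|\mathbf Y^*-\mathbf B\widehat{\mathbf X}^{(1)}\|_F^2+F^{(1)}\\
&=\|\mathbf Y^*-\mathbf P^*\mathbf Y^*\|_F^2\\
&=2\|\mathbf Y^*\|_F^2+2\|\mathbf X^*\|_F^2\,T.
\end{aligned} \tag{12}$$

The event in (11) therefore forces $T\ge-(n-k)+2\sqrt{nt}+2t$.

The symmetric matrix $\mathbf A$ has norm at most one and trace $-(n-k)$. Its eigenvalues $a_1,\dots,a_n$ thus lie in $[-1,1]$ and sum to $-(n-k)$. Each $\mathbf B\mathbf u_i$ is a Gaussian vector, so diagonalizing $\mathbf A$ shows that $T_i$ has the law of $\sum_ja_jg_j^2$. Apply (4) with $N=n$. ∎

## IV. RESULTS COMPARED

**The k-sparse bound.** Theorem 3 of [1] assumes $1\le k\le n-1$ and $t\ge\log m^2$. It asserts (11) with $7e^{-t}$ on the right, and with $2\sqrt{nt}+2t$ replaced by

$$\big(2\sqrt{n-k}+4\sqrt{3k}\big)\sqrt t+6t.$$

Because $\sqrt n\le\sqrt{n-k}+\sqrt k$, the event there is contained in the event in (11). So Theorem 3 implies it. The condition $\mathbf X^*\ne\mathbf 0$ is implicit in [1], since otherwise the event reads $0\ge0$.

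The union bound over views indicated in [1] yields $7me^{-t}$. Averaging avoids the factor $m$, and so also justifies the probability stated there.

**The r-local bound for a Gaussian matrix.** Theorem 1 of [1] bounds the probability in (8) by $2e^{-c't^2q/2}$ for an absolute constant $c'$, provided $\log m\le c't^2q/2$. Theorem 1 gives this with $c'=1$, without the factor 2 and without the proviso.

**The r-local bound for a sub-Gaussian signal.** For independent, identically distributed columns satisfying (9), Theorem 2 of [1] is printed as

$$\Pr\left[\sum_{i=1}^m\|\mathbf x_i^*-\hat{\mathbf x}_i\|_2\ge mK^2\big(q+\tfrac52\sqrt q+2\big)^{1/2}+t\right]\le2\exp\left(-\frac{c't^2}{mq}\right). \tag{13}$$

Its proof takes $\mathbf Q$ to have rank $q$, which is our rank assumption. For $K=1$, (10) implies (13) with $c'=1/2$. For any $K\ge1$, it implies (13) with $c'=1/(2K^2)$. The Appendix shows that this constant cannot be increased, and that (13) can fail for every $c'>0$ when $K<1$.

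The correctly scaled statement is the case $K=1$ applied to $\mathbf X^*/K$. It has $K$ in place of $K^2$ in the threshold, in agreement with [1, eq. (37)], and $mK^2q$ in place of $mq$ in the exponent. The bound (10) implies this statement for every $K>0$, with a lower threshold and with the factor $q$ removed from the exponent.

Table I compares the arguments.

| Bound | Proof in [1] | Proof here, given Lemma 1 |
|---|---|---|
| Theorem 1 | Quoted Johnson–Lindenstrauss lemma; union bound over views | Jensen's inequality |
| Theorem 2 | Quoted quadratic form inequality; truncation; moment and sub-Gaussian norm estimates; quoted Hoeffding inequality | One Gaussian integral; Cauchy–Schwarz |
| Theorem 3 | Pythagoras; fixed indices and three classes of moved indices; seven quoted chi-square tails; union bound over views | Pythagoras; trace and norm of one matrix |

TABLE I: Steps in the two analyses.

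## V. CONCLUSION

In the noiseless model, each of the three initialization errors is controlled by a random variable whose moment generating function is at most that of a Gaussian quadratic form. One Chernoff calculation then gives all three bounds. As in [1], the results concern the starting point only, and do not establish convergence of the later iterates.

## VI. APPENDIX

**The dependence on $K$ in (13) must be corrected.** Let $\operatorname{rank}\widetilde{\mathbf B}=s=d-1$, and let the columns be independent $\mathcal N(\mathbf 0,K^2\mathbf I)$ vectors. Then (9) holds, and the column errors are independent copies of $K|g|$ with $g\sim\mathcal N(0,1)$.

First take $K=1/10$ and $t=0.04m$. The threshold in (13) is $m(\sqrt{5.5}/100+0.04)<0.07m$, whereas $K\,\mathbb E|g|=0.1\sqrt{2/\pi}>0.07$. As $m\to\infty$, the left side of (13) tends to one by the law of large numbers. The right side tends to zero for every $c'>0$.

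Next take $m=1$ and any $K>0$. As $t\to\infty$, the logarithm of the left side of (13) is asymptotic to $-t^2/(2K^2)$. Hence (13) requires $c'\le1/(2K^2)$.

**A rank assumption is necessary in (13).** Take $\mathbf B=\mathbf 0$, $s=d-1$, $K=1$ and a Gaussian $\mathbf X^*$. Then $\widehat{\mathbf X}=\mathbf 0$. For fixed $m$ and $t$, the left side of (13) tends to one as $d\to\infty$. The right side does not depend on $d$, and is less than one for large $t$.
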